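\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{defin}{\sc Definition}
\newtheorem{rem}{\sc Remark}
\newenvironment{proof}{\par{\sc Proof.}\ }{\hspace*{\fill}$\Box$\vspace{1ex}}
\newenvironment{definition}{\begin{defin}\rm}{\end{defin}}
\newenvironment{remark}{\begin{rem}\rm}{\hspace*{\fill}$\Diamond$\end{rem}}
\newcommand{\ld}[1]{\mathrm{depth}_{#1}}
\newcommand{\hn}{\hat n}

\begin{document}
\title{On the Largest One-Bit Drop in Logical Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bennett's logical depth of a string at significance $b$ is the time needed
to produce the string from a $b$-incompressible program. We determine how far
the depth can drop when $b$ is raised by 1, for every optimal prefix machine
and all $b$ from a machine-dependent constant on. Among strings of length $n$
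the largest drop is $BB(n+K(n)\pm O(1))$, where $K$ is prefix complexity and
$BB$ is the prefix Busy Beaver function. Moreover, the entire descent can
happen in this one step. Within a constant of every prescribed significance
up to $n$, some string drops from the greatest depth possible there to at
most the depth of its length. Both ends are optimal up to constants in their
parameters. The lower end is computably bounded on sets of lengths of upper
density arbitrarily close to 1, while upper density 1 and positive lower
density are impossible. The proofs use a formula that relates the two
versions of logical depth with constant precision in the significance.
\end{abstract}

\section{Introduction}
A string is deep if all its fast programs are compressible. The significance
level says how much compressibility we tolerate, and the more we tolerate,
the smaller the depth becomes.

It is known that the depth can descend steeply over a short interval of
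levels. A single level is a different matter. Inequalities for Kolmogorov
complexity hold up to additive constants, and within such a constant the depth
might pass through several intermediate values. We ask what exactly one bit of
significance can do.

\subsection{Related Work}
Logical depth is due to Bennett \cite{ben88}. One version uses a priori
probability and the other uses incompressible programs. They agree up to a
change of $K(b)+O(1)$ in the significance $b$, see \cite{ben88} Lemma 3 and
\cite{LiVi} Theorem 7.7.1.

Our starting point is Theorem 3 of Antunes, Souto, and Vit\'anyi \cite{ASV13}.
It asserts that there are strings $x_j$ of consecutive lengths and levels
$b_j$ such that $\ld{b_j}(x_j)$ grows faster than any computable function,
while $\ld{b_j+1}(x_j)$ is computable. The journal version \cite{ASV17} (see
also its corrigendum and \cite{Vi19}) concerns the maximum of
$\ld{b}(x)-\ld{b+1}(x)$ over strings of length $n$. It places this maximum
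above all computable functions and below $BB(n+O(\log n))$.

More is known for intervals of levels. Vereshchagin and Vit\'anyi \cite{VV04}
showed that structure functions take all admissible shapes with logarithmic
precision. By Antunes, Bauwens, Souto, and Teixeira \cite{ABST} this carries
over to depth on the Busy Beaver scale, see also \cite{VS17}. Thus the depth
can descend from $BB(n-O(\log n))$ to $BB(O(\log n))$ over $O(\log n)$ levels.
For a variant of depth based on near-shortest plain programs, \cite{ABST}
Lemma 5 gives a descent from the plain Busy Beaver value at about $n-d$ over
$O(\log d)$ levels. Bauwens \cite{Ba16}, Remark 4, has a related construction
for prefix machines, and Andreev \cite{An17} compares the plain and prefix
Busy Beaver functions. A descent over an interval yields two consecutive
levels whose depths differ greatly. It does not show that the smaller of these
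two depths is small.

We take from \cite{ABST,Ba16} the idea of selecting the first string that
still looks random after a Busy Beaver number of steps, and from \cite{Ba16}
the use of the condition $(n,K(n))$. The additional idea here is to select a
string whose programs of intermediate running time have very little total
probability. Because the string reveals the time bound, all these programs are
then at least as compressible as one of its fast programs.

\subsection{Results}
Except in Theorem~\ref{theo.machines}, the reference machine is an arbitrary
optimal prefix machine. Let $c_0$ be the least level at which all shortest
programs are incompressible; below it the depth need not be finite. Let $BB_n$
be the Busy Beaver function given $n$ and $K(n)$. Let $\tau_\theta(n)$ be the
time by which a fraction $\theta$ of the a priori probability of $\{0,1\}^n$
has appeared. We regard it as the depth of the length $n$.

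The main result is Theorem~\ref{theo.main}. There are constants $c$ and
$\varepsilon>0$ such that, whenever $c\le a\le n$, some string $x$ of length
$n$ and some $b\ge c_0$ with $|b-a|\le c$ satisfy
\[
\ld{b}(x)>BB_n(n-a),\qquad
\ld{b+1}(x)\le\tau_{1-\varepsilon}(n)\le BB_n(c).
\]
No string of length $n$ has depth above $BB_n(n-a+O(1))$ at this level, and no
one-bit drop from above $BB_n(c)$ ends below $\tau_\varepsilon(n)$. It follows
that the largest drop at levels $b\ge c_0$ is $BB(n+K(n)\pm O(1))$
(Corollary~\ref{cor.rate}).

For every $\eta>0$, drops from $BB(n+K(n)-O(1))$ to a computably bounded depth
occur at bounded levels on a set of lengths of upper density at least
$1-\eta$. This density statement is best possible (Theorem~\ref{theo.comp}).
In particular, Theorem 3 of \cite{ASV13} fails on every machine if ``faster''
means eventually exceeding each computable function (Remark~\ref{rem.source}).
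For a suitable machine the lower end is $O(n)$ infinitely often, but no single
computable bound serves all machines (Theorem~\ref{theo.machines}). Finally,
one string can have any fixed number of one-bit drops at levels prescribed
with constant precision, if the levels are far enough apart and the data fit
into its length (Theorem~\ref{theo.stairs}).

Section~\ref{sect.prel} fixes notation and lists the facts we cite.
Section~\ref{sect.versions} proves the formula relating the two versions of
depth. Section~\ref{sect.graph} applies it to the drops.

\section{Preliminaries}\label{sect.prel}
Strings are finite and binary, $|x|$ is the length of $x$, and logarithms have
base 2. Integers and tuples are encoded as strings in a fixed computable way.
An $O(\cdot)$ term may have either sign, and its constant may depend on the
reference machine. Several proofs use an integer parameter $e\ge2$. Until we
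fix $e$, the hidden constants do not depend on it.

\subsection{Computability}
A real function is {\em semicomputable from below} if it is the pointwise
limit of a nondecreasing, uniformly computable sequence of rational functions.
If we define a nonnegative function by a procedure that diverges on some
arguments, then its value there is 0. The {\em upper} and {\em lower density}
of $N\subseteq\mathbb N$ are the upper and lower limits of $|N\cap[0,n)|/n$.
The set $N$ has {\em bounded gaps} if it meets every interval of some fixed
length.

\subsection{Kolmogorov Complexity}
Fix an optimal prefix Turing machine $U$, and let $K(x|y)$ and $K(x)$ be the
associated complexities. The running time of a halting program $p$ is
$t(p)\ge1$. We write $U^d(p)=x$ if $U(p)=x$ and $t(p)\le d$. The machine reads
and writes at most one bit per step, so the finite list of programs with
$t(p)\le d$ is computable from $d$. By $x^*$ we denote a shortest program for
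$x$. Put
\[
Q(x)=\sum_{U(p)=x}2^{-|p|},\qquad Q^d(x)=\sum_{U^d(p)=x}2^{-|p|}.
\]
For a set $A$, the values $Q(A)$ and $Q^d(A)$ are the sums over $x\in A$. We
abbreviate $L(n)=Q(\{0,1\}^n)$ and $L^d(n)=Q^d(\{0,1\}^n)$.

The following facts are in \cite{LiVi}, Chapters 3 and 4. A partial computable
map increases complexity by at most a constant. We have
$K(x,y)\le K(x)+K(y|x)+O(1)$ and $K(x,K(x))=K(x)+O(1)$, also conditionally,
and $K(m)\le2\log(m+1)+O(1)$ for $m\in\mathbb N$. The Kraft inequality gives
$\sum_x2^{-K(x|y)}\le1$. The {\em Coding Theorem} says that if $\mu\ge0$ is
semicomputable from below, then
\begin{equation}\label{eq.coding}
K(x|y)\le-\log\mu(x|y)+O(1)\quad\mbox{for every $y$ with }\sum_z\mu(z|y)\le1 .
\end{equation}
(For other $y$, stop approximating $\mu$ before the sum exceeds 1.) In
particular,
\begin{equation}\label{eq.L}
2^{-K(x)}\le Q(x)\le2^{-K(x)+O(1)},\qquad L(n)=2^{-K(n)+O(1)},
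\end{equation}
and $K(p)\le|p|+O(1)$ for halting programs $p$. {\em Symmetry of information}
says that
\begin{equation}\label{eq.sym}
K(x,y)=K(x)+K(y|x,K(x))+O(1).
\end{equation}
Write $\hn=(n,K(n))$. A string $x$ of length $n$ determines $n$, so
\eqref{eq.sym} gives
\begin{equation}\label{eq.len}
K(x)=K(n)+K(x|\hn)+O(1)=K(x,\hn)+O(1).
\end{equation}
Fix $c_1$ such that $K(x)\le n+K(n)+c_1$ whenever $|x|=n$. Let $u(n)$ be the
least time by which every string of length $n$ has been output by a program of
length at most $n+K(n)+c_1$. It is computable from $\hn$.

\section{The Two Versions of Logical Depth}\label{sect.versions}
\begin{definition}
For $0<\theta<1$, the probabilistic version of the depth of $x$ is the least
$d$ with $Q^d(x)\ge\theta Q(x)$. Applied to $\{0,1\}^n$ it gives
\[
\tau_\theta(n)=\min\{d:L^d(n)\ge\theta L(n)\}.
\]
\end{definition}
\begin{definition}
A program $p$ is {\em $b$-incompressible} if $|p|-K(p)\le b$. For an integer
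$b\ge0$, the {\em logical depth} of $x$ at significance level $b$ is
\[
\ld{b}(x)=\min\{t(p):U(p)=x,\ |p|-K(p)\le b\}.
\]
We also put $\sigma^d(x)=\min\{|p|-K(p):U^d(p)=x\}$. A minimum over the empty
set is $\infty$. Thus $\ld{b}(x)\le d$ if and only if $\sigma^d(x)\le b$.
\end{definition}
The second definition is the one used in Theorem 3 of \cite{ASV13}. Since
$K(p)\ge K(U(p))-O(1)$, there is a least $c_0\ge0$ such that all shortest
programs are $c_0$-incompressible. For $b\ge c_0$ we have
$\ld{b}(x)\le t(x^*)<\infty$.

The next theorem sharpens \cite{ben88} Lemma 3 to an equality.
\begin{theorem}\label{theo.exact}
Let $Q^d(x)>0$, $j=\lfloor-\log Q^d(x)\rfloor$, and
$\beta=\lfloor\log(Q(x)/Q^d(x))\rfloor$. Then
\[
\sigma^d(x)=j-K(x,j)+O(1)=\beta-K(\beta|x,K(x))+O(1).
\]
\end{theorem}
\begin{proof}
The second equality follows from \eqref{eq.sym} and $j=K(x)+\beta+O(1)$. We
prove the first. Note that $2^{-j-1}<Q^d(x)\le2^{-j}$.

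($\ge$) Let $\mu(p|x,j)=2^{j-|p|}$ if $U(p)=x$ and $Q^{t(p)}(x)\le2^{-j}$, and
let it be 0 otherwise. Any finite set of such programs has
$\sum2^{-|p|}\le2^{-j}$, as we see by considering its slowest member. Hence
\eqref{eq.coding} applies. Every $p$ with $U^d(p)=x$ is such a program, so
$K(p)\le K(x,j)+|p|-j+O(1)$.

($\le$) Let $S$ be the set of $p$ with $U^d(p)=x$ and $Q^{t(p)}(x)>Q^d(x)/2$.
The remaining programs contribute at most $Q^d(x)/2$ to $Q^d(x)$, again by
considering the slowest. Therefore $\sum_{p\in S}2^{-|p|}>2^{-j-2}$. The
partial computable map
\[
F(p)=\bigl(U(p),\lfloor-\log Q^{t(p)}(U(p))\rfloor\bigr)
\]
sends every $p\in S$ to $(x,j)$ or $(x,j+1)$. By \eqref{eq.coding} we have
$\sum_{F(p)=z}2^{-K(p)}\le2^{-K(z)+O(1)}$ for all $z$. Consequently
\[
2^{\sigma^d(x)-j-2}\le\sum_{p\in S}2^{\sigma^d(x)-|p|}
\le\sum_{p\in S}2^{-K(p)}\le2^{-K(x,j)+O(1)}.
\]
\end{proof}

We can now give conditions under which $\sigma^d(x)$ strictly decreases, and
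under which it does not change at all.
\begin{lemma}\label{lem.step}
There is a constant $\gamma\in\mathbb N$ such that the following holds
whenever $s\le T$ and $Q^s(x)>0$.

{\rm(i)} If $Q^T(x)\ge2^\gamma Q^s(x)$, then $\sigma^T(x)<\sigma^s(x)$. Hence
$\ld{b+1}(x)\le s$ implies $\ld{b}(x)\le T$.

{\rm(ii)} Let $r\ge0$. If $K(x,s,T)\le K(x)+r$ and
$Q^T(x)-Q^s(x)\le2^{-r-\gamma}Q^s(x)$, then $\sigma^T(x)=\sigma^s(x)$. This
value is within $r+O(1)$ of $-\log Q^s(x)-K(x)$.
\end{lemma}
\begin{proof}
Let $j=\lfloor-\log Q^s(x)\rfloor$ and $j'=\lfloor-\log Q^T(x)\rfloor$.

(i) We have $j-j'\ge\gamma$. By Theorem~\ref{theo.exact},
\[
\sigma^s(x)-\sigma^T(x)\ge j-j'-2\log(j-j'+1)-O(1),
\]
which is positive if $\gamma$ is large.

(ii) Since $j$ is computable from $x$ and $s$, we have
$K(x)-O(1)\le K(x,j)\le K(x)+r+O(1)$. By Theorem~\ref{theo.exact},
\begin{equation}\label{eq.fast}
j-K(x)-r-O(1)\le\sigma^s(x)\le j-K(x)+O(1).
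\end{equation}
Let $P$ be the set of programs for $x$ with $s<t(p)\le T$, and let
$w=Q^T(x)-Q^s(x)$. If $P$ is not empty, then $2^{-|p|}/w$ is a probability
distribution on $P$ that is computable from $(x,s,T)$. So for $p\in P$,
\[
K(p)\le K(x,s,T)+|p|+\log w+O(1)\le K(x)+|p|-j-\gamma+O(1).
\]
With \eqref{eq.fast} this gives $|p|-K(p)\ge\sigma^s(x)+\gamma-O(1)$. For
large $\gamma$, therefore, no member of $P$ lowers the minimum.
\end{proof}

\section{Drops in the Graph of Logical Depth}\label{sect.graph}
\subsection{The Largest Drop}
\begin{definition}
The {\em Busy Beaver function} and its conditional form are
\[
BB(k)=\max\{t(p):U(p)\mbox{ halts},\ |p|\le k\},\qquad
BB_n(k)=\max\{d:K(d|\hn)\le k\}.
\]
A maximum over the empty set is 0.
\end{definition}

\begin{lemma}\label{lem.bb}
{\rm(i)} For $k\ge0$ we have $K(BB_n(k)|\hn)=k+O(1)$,
\[
2BB_n(k)\le BB_n(k+O(1)),\qquad BB_n(k)\le BB(k+K(n)+O(1)).
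\]

{\rm(ii)} For every $a$ there is an $a'$ such that
$BB(n+K(n)-a')\le BB_n(n-a)$ for all large $n$.

{\rm(iii)} Fix $0<\theta<1$. Suppose that a fixed algorithm computes from $z$
a finite set $A$ and an integer $\lambda$, and that $Q(A)=2^{-\lambda+O(1)}$.
Then $Q^d(A)\ge\theta Q(A)$ for some $d$ with $K(d|z)=O(1)$. In particular,
$\tau_\theta(n)\le BB_n(O(1))$.
\end{lemma}
\begin{proof}
(i) By definition, $K(BB_n(k)|\hn)\le k+O(1)$ and $K(BB_n(k)+1|\hn)>k$. This
gives the first two statements. A shortest program for the string $0^d$ runs
for at least $d$ steps, so
\begin{equation}\label{eq.bb}
d\le BB(K(d)+O(1)).
\end{equation}
Taking $d=BB_n(k)$ gives the third statement.

(ii) Let $n\ge e$ be large, $k=n+K(n)-e$, and $T=BB(k)=t(p)$ with $|p|\le k$.
From $p$ and $k-|p|$ we obtain $(T,k)$, so $K(T,k)\le k+O(1)$. Consider
\[
S=\{m\ge e:m+K(m)=k+e\},
\]
which contains $n$. Its members satisfy $K(m)\le k$. From $T$ and $k$ we can
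find all halting programs of length at most $k$, so we can list $S$ given
$T,k,e$. If $m<m'$ are in $S$, then
$m'-m=K(m)-K(m')\le2\log(m'-m+1)+O(1)$. Hence $|S|=O(1)$, and
$K(n,T)\le k+O(\log e)$. By \eqref{eq.sym}, $K(T|\hn)\le n-e+O(\log e)$. This
is at most $n-a$ for a large constant $e$, which we take as $a'$.

(iii) The interval $[\theta2^\lambda Q(A),2^\lambda Q(A))$ has bounded
endpoints, and its length is bounded away from 0. So it contains a member $v$
of a fixed finite set of rationals. Take the least $d$ with
$Q^d(A)\ge v2^{-\lambda}$. For the last statement use $z=\hn$ and
\eqref{eq.L}.
\end{proof}

\begin{definition}\label{def.quiet}
Let $A$ be a finite nonempty set of strings and $T\in\mathbb N$. Let
$s=s(A,T,e)\le T$ be the least time with $Q^s(A)\ge(1-2^{-e})Q^T(A)$. A string
$x\in A$ is {\em quiet} for $(A,T,e)$ if
\[
Q^T(x)\le\frac{4\,Q^T(A)}{|A|}\quad\mbox{and}\quad
Q^T(x)-Q^s(x)\le2^{-e}\,\frac{4\,Q^T(A)}{|A|}.
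\]
\end{definition}
By Markov's inequality, each condition fails for less than a quarter of $A$.
Hence more than half of $A$ is quiet. The time $s$ and the list of quiet
strings are computable from $(A,T,e)$.

\begin{lemma}\label{lem.assign}
There are constants $c_2$ and $\varepsilon>0$ with the following property. For
every $n$, one can assign to each integer $T\ge0$ with $K(T|\hn)\le n-c_2$ a
string $x$ of length $n$ and a level $b\ge c_0$ such that
\begin{gather*}
\ld{b}(x)>T,\qquad\ld{b+1}(x)\le\tau_{1-\varepsilon}(n),\\
b=n-K(T|\hn)+O(1)=n+K(n)-K(x)+O(1).
\end{gather*}
Different integers $T$ receive different strings.
\end{lemma}
\begin{proof}
Let $A=\{0,1\}^n$. Given $\hn$ and $e$, enumerate without repetition the
integers $T$ with $K(T|\hn)\le n-1$. When $T$ appears, put
$T'=\max\{T,u(n)\}$ and assign to $T$ the first unused string $x$ that is
quiet for $(A,T',e)$. There is such a string, because at most $2^{n-1}$
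integers ever appear and more than $2^{n-1}$ strings are quiet. Let
$s=s(A,T',e)$.

Given $\hn$ and $e$, each of $T$ and $x$ can be found from the other by
repeating this procedure. By \eqref{eq.len},
\[
K(x)=K(n)+K(T|\hn)+O(\log e),\qquad K(x,s,T')\le K(x)+O(\log e).
\]
Since $T'\ge u(n)$ and $x$ is quiet, \eqref{eq.L} gives
\[
Q^{T'}(x)=2^{-n-K(n)+O(1)},\qquad Q^{T'}(x)-Q^s(x)\le2^{-n-K(n)-e+O(1)}.
\]
For large $e$ it follows that $Q^s(x)=2^{-n-K(n)+O(1)}$ and
$Q^{T'}(x)-Q^s(x)\le2^{-e+O(1)}Q^s(x)$. As $e$ outgrows $O(\log e)$, we can
fix $e$, independently of $n$ and $T$, so that Lemma~\ref{lem.step}(ii)
applies with $r=O(\log e)$. It yields
\[
\sigma^{T'}(x)=\sigma^s(x)=n+K(n)-K(x)+O(1)=n-K(T|\hn)+O(1).
\]
Put $b=\sigma^s(x)-1$. For a large constant $c_2$, the assumption
$K(T|\hn)\le n-c_2$ gives $b\ge c_0$. From $\sigma^{T'}(x)>b$ we get
$\ld{b}(x)>T'\ge T$. From $\sigma^s(x)=b+1$ we get $\ld{b+1}(x)\le s$.
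Finally, $Q^{T'}(A)\le Q(A)$ implies $s\le\tau_{1-\varepsilon}(n)$ for every
positive $\varepsilon\le2^{-e}$.
\end{proof}

\begin{theorem}\label{theo.main}
There are constants $c$ and $0<\varepsilon<1/2$, depending only on $U$, such
that the following holds for every $n$.

{\rm(i)} For every integer $a$ with $c\le a\le n$ there are a string $x$ of
length $n$ and a level $b\ge c_0$ with $|b-a|\le c$ such that
\[
\ld{b}(x)>BB_n(n-a),\qquad
\ld{b+1}(x)\le\tau_{1-\varepsilon}(n)\le BB_n(c).
\]

{\rm(ii)} If $|x|=n$ and $b\ge c_0$, then
$\ld{b}(x)\le BB_n(\max\{n-b,0\}+c)$.

{\rm(iii)} If $|x|=n$ and $\ld{b}(x)>BB_n(c)$, then
$\ld{b+1}(x)\ge\tau_\varepsilon(n)$.
\end{theorem}
\begin{proof}
We take $\varepsilon$ small enough for Lemma~\ref{lem.assign} and for the
proof of (iii), and then take $c$ large enough for all three parts.

(i) Apply Lemma~\ref{lem.assign} to $T=BB_n(n-a)$, which satisfies
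$K(T|\hn)=n-a+O(1)$ by Lemma~\ref{lem.bb}(i). The last inequality is
Lemma~\ref{lem.bb}(iii).

(ii) Since $u(n)\le BB_n(O(1))$, we may assume that $\ld{b}(x)>u(n)$. Some
program $p$ for $x$ with $|p|\le n+K(n)+c_1$ halts within $u(n)$ steps, and it
is not $b$-incompressible. So $K(x)\le K(p)+O(1)\le n+K(n)-b+O(1)$. The
program $x^*$ determines $(n,x,t(x^*))$, and therefore \eqref{eq.sym} gives
\begin{equation}\label{eq.upper}
K(x,t(x^*)|\hn)\le n-b+O(1).
\end{equation}
Hence $\ld{b}(x)\le t(x^*)\le BB_n(n-b+O(1))$.

(iii) For large $e$ we have $L(n)>2^{-K(n)-e}$ for all $n$. Let $s$ be the
last time with $L^s(n)\le2^{-K(n)-e}$. It is computable from $\hn$ and $e$.
Apply \eqref{eq.coding} to $\mu(x|\hn,e)=2^{K(n)+e}Q^s(x)$ on the strings of
length $n$. Adding $K(\hn,e)\le K(n)+O(\log e)$, we get
\[
K(x)\le-\log Q^s(x)-e+O(\log e).
\]
So we can fix $e$ such that $Q(x)>2^\gamma Q^s(x)$ for all $n$ and all $x$ of
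length $n$. Let $T\ge s$ be the first time with $Q^T(x)\ge2^\gamma Q^s(x)$ for
all $x$ of length $n$. It is computable from $\hn$, so $T\le BB_n(c)$.

Choose $\varepsilon$ with $\varepsilon L(n)\le2^{-K(n)-e}$ for all $n$. If
$\ld{b+1}(x)<\tau_\varepsilon(n)$, then $\ld{b+1}(x)\le s$, and
Lemma~\ref{lem.step}(i) gives $\ld{b}(x)\le T\le BB_n(c)$.
\end{proof}

From now on $\varepsilon$ is the constant of Theorem~\ref{theo.main}.
\begin{remark}
In part (i) one cannot require $b=a$. There are optimal machines all of whose
programs have even length. On such a machine $|p|-K(p)$ is always even, so
$\ld{b}=\ld{b+1}$ for every even $b$.
\end{remark}

\begin{corollary}\label{cor.rate}
Let $G(n)$ be the maximum of $\ld{b}(x)-\ld{b+1}(x)$ over $|x|=n$ and
$b\ge c_0$. Let $R(n)$ be the maximum over $|x|=n$ of the running time of the
fastest shortest program for $x$. There is a constant $C$ such that for all
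large $n$,
\[
BB(n+K(n)-C)\le G(n)\le R(n)\le BB(n+K(n)+C).
\]
\end{corollary}
\begin{proof}
The last two inequalities follow from the definitions of $c_0$ and $c_1$.
Theorem~\ref{theo.main}(i) with $a=c$ gives $G(n)\ge BB_n(n-c)-BB_n(c)$. By
Lemma~\ref{lem.bb}(i) this is at least $BB_n(n-O(1))$ for large $n$. Now apply
Lemma~\ref{lem.bb}(ii).
\end{proof}

Up to a constant shift of the level, strings that drop in one step are as
numerous as all deep strings.
\begin{corollary}
There is a constant $C$ with the following property. Let $a\ge C$ and
$d\ge BB_n(C)$, and suppose that $M$ strings $y$ of length $n$ have
$\ld{a}(y)>d$. Then at least $M$ strings $x$ of length $n$ have a level
$b\ge\max\{c_0,a-C\}$ with $\ld{b}(x)>d$ and
$\ld{b+1}(x)\le\tau_{1-\varepsilon}(n)$.
\end{corollary}
\begin{proof}
For each such $y$, encode $(y,t(y^*))$ computably and injectively as an
integer $T\ge t(y^*)>d$. For large $C$ we have $d\ge u(n)$, so
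\eqref{eq.upper} gives $K(T|\hn)\le n-a+O(1)$. Apply Lemma~\ref{lem.assign} to
these $M$ integers.
\end{proof}

\subsection{Drops to a Computable Bound}
We use Solovay's device of padding a program by its running time, see
\cite{BD09}. For a halting program $q$, let $n_q$ be the integer with binary
expansion $1q10^{t(q)}$. The set of these integers is decidable, and $q$ is
computable from $n_q$. If $q$ is a shortest program, then
\begin{equation}\label{eq.solovay}
K(n_q)=K(q)+O(1)=|q|+O(1).
\end{equation}
For $k\ge1$ let $I_k=\{n:k!\le n<(k+1)!\}$. Put $W(k)=\sum_{n\in I_k}L(n)$ and
$W^d(k)=\sum_{n\in I_k}L^d(n)$. For $n\in I_k$ we have
$K(n)\le K(k)+\log|I_k|+O(1)$. Together with \eqref{eq.coding} and
\eqref{eq.L} this gives, for a constant $\alpha>0$,
\begin{equation}\label{eq.W}
W(k)=2^{-K(k)+O(1)},\qquad L(n)\ge\alpha W(k)/|I_k|\quad(n\in I_k).
\end{equation}

\begin{lemma}\label{lem.solovay}
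For every rational $0<\delta<1$ there is a computable function $h$ such that
$W^{h(k)}(k)\ge(1-\delta)W(k)$ for infinitely many $k$.
\end{lemma}
\begin{proof}
Let $\nu(n_q)=2^{-|q|}$, and let $\nu$ be 0 elsewhere. This function is
computable and has sum at most 1. By \eqref{eq.coding} and \eqref{eq.W} there
is a rational $\rho_0>0$ with $W(k)>\rho_0\nu(k)$ for all $k$. Let $h_0(k)$ be
the least $d$ with $W^d(k)\ge\rho_0\nu(k)$. Then $h_0$ is computable. By
\eqref{eq.solovay} and \eqref{eq.W} there is a $\rho>0$ such that
$W^{h_0(k)}(k)\ge\rho W(k)$ for infinitely many $k$.

Suppose the lemma is false. Then every computable $h_i$ satisfies
$W^{h_i(k)}(k)<(1-\delta)W(k)$ for almost all $k$. By waiting, we obtain a
computable $h_{i+1}$ with $W^{h_i(k)}(k)\le(1-\delta)W^{h_{i+1}(k)}(k)$ for
almost all $k$. After $i$ rounds, $W^{h_0(k)}(k)\le(1-\delta)^iW(k)$ for
almost all $k$. This is a contradiction once $(1-\delta)^i<\rho$.
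\end{proof}

\begin{theorem}\label{theo.comp}
{\rm(i)} There is a constant $C$ with the following property. For every
$\eta>0$ there are a computable function $g$ and a set of lengths of upper
density at least $1-\eta$ such that, for each $n$ in the set, some $x$ of
length $n$ and some $b$ with $c_0\le b\le C$ satisfy
\[
\ld{b}(x)>BB(n+K(n)-C),\qquad\ld{b+1}(x)\le g(n).
\]

{\rm(ii)} For every computable $g$ there are a computable $g'$ and a set $N$
with bounded gaps and upper density 1 such that, for all $n\in N$, all $x$ of
length $n$, and all $b$,
\[
\ld{b+1}(x)\le g(n)\quad\mbox{implies}\quad\ld{b}(x)\le g'(n).
\]
Hence a set as in {\rm(i)} has upper density less than 1 and lower density 0.
\end{theorem}
\begin{proof}
(i) Take $h$ from Lemma~\ref{lem.solovay} with
$\delta\le\eta\varepsilon\alpha$, and let $g(n)=h(k)$ for $n\in I_k$. Consider
one of the infinitely many $k$ given by that lemma. If $n\in I_k$ and
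$\tau_{1-\varepsilon}(n)>g(n)$, then \eqref{eq.W} gives
\[
L(n)-L^{h(k)}(n)>\varepsilon\alpha W(k)/|I_k|.
\]
The sum of the left side over all of $I_k$ is at most $\delta W(k)$, so there
are at most $\eta|I_k|$ such $n$. Since $|I_k|/(k+1)!\to1$, the lengths with
$\tau_{1-\varepsilon}(n)\le g(n)$ have upper density at least $1-\eta$. To the
large ones among them apply Theorem~\ref{theo.main}(i) with $a=c$, and then
Lemma~\ref{lem.bb}(ii).

(ii) The rationals $v(n)=L^{g(n)}(n)$ are computable and have sum at most 1.
Define a set $N_e$ in two parts. First divide $\mathbb N$ into consecutive
intervals of length $2^e$, and take from each the first $n$ that minimizes
$v(n)$. Then add $I_{k_1},I_{k_2},\ldots$, where $k_0=0$ and $k_i$ is the
least $k>k_{i-1}$ with $\sum_{n\in I_k}v(n)\le2^{-e-i}$. The set $N_e$ is
decidable uniformly in $e$, it has bounded gaps and upper density 1, and
$\sum_{n\in N_e}v(n)\le2^{1-e}$.

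Apply \eqref{eq.coding} to $\mu(x|e)=2^{e-1}Q^{g(|x|)}(x)$ on the strings with
$|x|\in N_e$. For these strings $Q(x)\ge2^{e-O(\log e)}Q^{g(|x|)}(x)$, where
the hidden constant depends on $g$. Fix $e$ so that
$Q(x)>2^\gamma Q^{g(|x|)}(x)$ for all of them, and let $N=N_e$. For $n\in N$
let $g'(n)$ be the first time $T\ge g(n)$ with
$Q^T(x)\ge2^\gamma Q^{g(n)}(x)$ for all $x$ of length $n$. Let $g'(n)=0$ for
other $n$. The implication now follows from Lemma~\ref{lem.step}(i).

By \eqref{eq.bb}, $BB(n+K(n)-C)\ge g'(n)$ for large $n$. So a set as in (i)
has finite intersection with $N$, which gives the last statement.
\end{proof}

\begin{remark}\label{rem.source}
Let $x_j$ be strings of consecutive lengths such that $\ld{b_j+1}(x_j)$ is
computable, as in Theorem 3 of \cite{ASV13}. By part (ii), $\ld{b_j}(x_j)$ is
computably bounded on a set of indices with bounded gaps. So it cannot
eventually exceed every computable function. Part (i) gives a corrected
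statement with the optimal upper end. Use its strings at the lengths it
provides. At the other lengths use $0^n$, with a level that admits its fastest
program. Then $\ld{b_n+1}(x_n)$ is bounded by a computable function for all
$n$, and $\ld{b_n}(x_n)>BB(n+K(n)-C)$ on a set of upper density at least
$1-\eta$. We claim only a computable bound on the lower value, not that the
value itself is computable.
\end{remark}

The size of the computable bound depends on the machine. Both machines in the
next theorem simulate $U$ with a constant additive overhead in length and
time.
\begin{theorem}\label{theo.machines}
{\rm(i)} For some optimal prefix machine there are a fixed level $b$ and
infinitely many strings $x$ such that, with $n=|x|$,
\[
BB(n+K(n)-O(1))<\ld{b}(x)<\infty,\qquad\ld{b+1}(x)=O(n).
\]

{\rm(ii)} For every computable $g$ there are an optimal prefix machine and a
computable $g'$ such that $\ld{b+1}(x)\le g(|x|)$ implies
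$\ld{b}(x)\le g'(|x|)$ for all $x$ and $b$.
\end{theorem}
\begin{proof}
In both parts the new machine $V$ runs $U(p)$ on input $1^ep$, and its other
halting programs start with 0. So $V$ is optimal. In this proof, complexity
and depth refer to $U$ unless $V$ is indicated.

(i) After reading 0, the machine $V$ simulates $U$ until it halts on a program
$q$. It then computes $n_q$ and copies the next $n_q$ input bits to the
output. With a binary counter this takes $O(n_q)$ steps in all. These programs
are longer than their outputs. Hence $K_V(z)\le K(z)+e$, with equality if
$K(z)+e\le|z|$.

Let $a$ be a constant, to be chosen after $e$. Let $n=n_q$ for a sufficiently
long shortest program $q$. Take $x$ and $b=a+O(1)$ from
Lemma~\ref{lem.assign} with $T=BB_n(n-a)$. The only $V$-program for $x$ that
starts with 0 is $p_0=0qx$. We have $K(p_0)=K(x)+O(1)$, and
$|p_0|=n+K(n)+O(1)$ by \eqref{eq.solovay}. So $|p_0|-K(p_0)=b+O(1)$. If $a-e$
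is large, then
\[
|p_0|-K_V(p_0)=b-e+O(1).
\]
Every other $V$-program for $x$ that halts within $T$ steps is $1^ep$ with
$t(p)\le T$. Then $|p|-K(p)>b$, and
\[
|1^ep|-K_V(1^ep)\ge|p|-K(1^ep)\ge b-O(\log e).
\]
The hidden constants do not depend on $a$. Fix $e$ so that the second
displayed quantity exceeds the first, and put $b'=|p_0|-K_V(p_0)-1$. Fix $a$
so large that, in addition, $b'$ is at least the constant $c_0$ of $V$. On
$V$, the depth of $x$ is $O(n)$ at level $b'+1$, and it is finite and greater
than $T$ at level $b'$. The levels $b'$ are bounded, so one of them occurs for
infinitely many $q$. Finally, $K_V=K+O(1)$, and $BB_V(k)\le BB(k+O(1))$ by
\eqref{eq.bb}. Hence Lemma~\ref{lem.bb}(ii) gives $T\ge BB_V(n+K_V(n)-O(1))$.

(ii) On input $0p$, let $V$ compute $x=U(p)$ and then idle for more than
$g(|x|)$ steps. Then $K_V=K+1$, and
\[
|1^ep|-K_V(1^ep)\ge|0p|-K_V(0p)+e-O(\log e).
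\]
Fix $e$ so that the term $e-O(\log e)$ is at least 1. On $V$, a
$(b+1)$-incompressible program for $x$ that halts within $g(|x|)$ steps has
the form $1^ep$, and then $0p$ is $b$-incompressible. Let $g'(n)$ be the
largest running time of $V(0p)$ over the finitely many $p$ with
$t(p)\le g(n)$.
\end{proof}

\subsection{Several Drops}
Nesting the construction of Lemma~\ref{lem.assign} gives a staircase in which
every descent takes exactly one bit.
\begin{theorem}\label{theo.stairs}
For every $m\ge1$ there is a constant $C$ with the following property. Let
$T_1,\ldots,T_m\ge0$ and $w_1,\ldots,w_m\ge C$ be integers. Put
\[
k_i=K(T_1,w_1,\ldots,T_i,w_i|\hn),\qquad a_i=w_i+\cdots+w_m,\qquad a_{m+1}=0,
\]
and suppose that $k_m+a_1\le n-C$. Then there are a string $x$ of length $n$
and levels $b_1>\cdots>b_{m+1}\ge0$ with $|b_i-a_i|\le C$ such that
$\ld{b}(x)\le BB_n(C)$ for $b>b_1$, and
\[
T_i<\ld{b}(x)\le BB_n(k_i+C)\quad\mbox{for }b_{i+1}<b\le b_i,\ 1\le i\le m.
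\]
\end{theorem}
\begin{proof}
Hidden constants may depend on $m$, but not on $C$. Put $k_0=0$, $z_0=\hn$,
$\lambda_0=K(n)$, $l_0=n$, and
\begin{gather*}
\kappa_i=K(T_i,w_i|z_{i-1}),\qquad z_i=(z_{i-1},T_i,w_i,\kappa_i),\\
\lambda_i=\lambda_{i-1}+\kappa_i,\qquad l_i=l_{i-1}-\kappa_i-w_i.
\end{gather*}
Since $K(z_i|z_{i-1})\le\kappa_i+O(1)$, we have
$K(z_i|\hn)\le\lambda_i-K(n)+O(1)$ and $K(z_i)\le\lambda_i+O(1)$. The tuple
$v_i=(n,T_1,w_1,\ldots,T_i,w_i)$ satisfies $K(v_i)=\lambda_i+O(1)$. The upper
bound holds because $z_i$ determines $v_i$. The lower bound follows by
induction from \eqref{eq.sym}, because $z_{i-1}$ determines
$(v_{i-1},K(v_{i-1}))$ with $O(1)$ extra bits. Applying \eqref{eq.sym} once
more, we get
\begin{equation}\label{eq.z}
\lambda_i=K(n)+k_i+O(1),\qquad K(z_i|\hn)\le k_i+O(1).
\end{equation}
In particular, $l_i\ge l_m=n-k_m-a_1+O(1)\ge0$ if $C$ is large.

{\em The sets.} We construct
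$\{0,1\}^n=A_0\supseteq A_1\supseteq\cdots\supseteq A_m$ such that $A_i$ is
computable from $(z_i,e)$ and
\begin{equation}\label{eq.A}
|A_i|=2^{l_i},\qquad Q(A_i)\le2^{-\lambda_i+O(\log e)}.
\end{equation}
For $A_0$ this holds by \eqref{eq.L}. Once $A_i$ is defined, each of its
members has a program of length at most $\lambda_i+l_i+C_i\log e$, for a
constant $C_i$. Let $u_i$ be the first time by which every member has been
output by such a program. It is computable from $(z_i,e)$.

To obtain $A_i$, enumerate without repetition the triples $(T,w,\kappa)$ with
$w\ge2$ and $K(T,w|z_{i-1})\le\kappa\le l_{i-1}-w$. Give each triple a block
consisting of the first $2^{l_{i-1}-\kappa-w}$ unused strings that are quiet
for $(A_{i-1},\max\{T,u_{i-1}\},e)$. By the Kraft inequality the total demand
is at most $2^{l_{i-1}-1}$, so this is always possible. Let $A_i$ be the block
of $(T_i,w_i,\kappa_i)$. The blocks are disjoint, so their $Q$-values have sum
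at most $Q(A_{i-1})$. These values are semicomputable from below given
$(z_{i-1},e)$. Normalize them by the bound \eqref{eq.A} for $A_{i-1}$ and
apply \eqref{eq.coding}. This gives
\[
Q(A_i)\le2^{-\lambda_{i-1}-K(T_i,w_i,\kappa_i|z_{i-1},e)+O(\log e)}
\le2^{-\lambda_i+O(\log e)}.
\]

{\em The string.} Choose $x\in A_m$ with least $Q(x)$. By \eqref{eq.A},
$K(x)\ge\lambda_m+l_m-O(\log e)$. On the other hand,
$K(x,z_m,e)\le\lambda_m+l_m+O(\log e)$. The times $T_i'=\max\{T_i,u_{i-1}\}$
and $s_i=s(A_{i-1},T_i',e)$ are computable from $(z_m,e)$. Hence
$K(x,s_i,T_i')\le K(x)+O(\log e)$. Moreover,
\[
\lambda_{i-1}+l_{i-1}=\lambda_m+l_m+a_i=K(x)+a_i+O(\log e).
\]
Since $T_i'\ge u_{i-1}$ and $x$ is quiet for $(A_{i-1},T_i',e)$, we obtain
\[
Q^{T_i'}(x)=2^{-K(x)-a_i+O(\log e)},\qquad
Q^{T_i'}(x)-Q^{s_i}(x)\le2^{-K(x)-a_i-e+O(\log e)}.
\]
Fix $e$ so large that Lemma~\ref{lem.step}(ii) applies for every $i$. Then
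$\sigma^{T_i'}(x)=\sigma^{s_i}(x)=a_i+O(1)$. With $b_i=\sigma^{s_i}(x)-1$ we
have $\ld{b_i}(x)>T_i$ and $\ld{b_i+1}(x)\le s_i$.

By \eqref{eq.A} and the programs defining $u_{i-1}$, we have
$Q(A_{i-1})=2^{-\lambda_{i-1}+O(1)}$. So Lemma~\ref{lem.bb}(iii) and
\eqref{eq.z} give $s_i\le BB_n(k_{i-1}+O(1))$. Finally, $x$ has a program of
length at most $K(x)+O(1)$ that halts within $u_m\le BB_n(k_m+O(1))$ steps.
Put $b_{m+1}=\max\{0,\sigma^{u_m}(x)\}=O(1)$. For large $C$ the $b_i$
decrease strictly, and the theorem follows because the depth is nonincreasing
in $b$.
\end{proof}

\section{Conclusion}
At levels from $c_0$ on, one bit of significance can remove the largest depth
that a string of length $n$ can have, up to a constant in the Busy Beaver
argument. What remains is the depth of the length itself, and a drop from such
a height cannot remove that as well. Consequently, drops from maximal depth to
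a computable bound occur on sets of lengths of upper density close to 1, but
never on all lengths. Theorem~\ref{theo.stairs} treats a fixed number of
drops. We do not know whether its constant can be made independent of that
number.

\end{document}
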